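\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which gains in sample complexity can a symmetry produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a polynomial of degree $k$ in $d$ dimensions takes about $d^k$ samples. Mei, Misiakiewicz and Montanari showed that invariance under a group of `degeneracy' $\alpha\le1$ lowers this cost to $d^{k-\alpha}$. We ask the inverse question: for which sequences $(\beta_k)$ is there a symmetry under which degree $k$ costs $d^{\beta_k+o(1)}$ samples?

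For groups that permute the coordinates, these are exactly the convex sequences with $0\le\beta_k\le k$. For arbitrary compact groups acting on signals with a growing number of channels, three-point convexity survives for only three of the eight parity patterns of the degrees. We prove that these inequalities, superadditivity and $0\le\beta_k\le k$ are the only constraints. One of them is a form of the Erd\H{o}s--Simonovits inequality for walks in graphs.

The constructions show that every real $\alpha\ge0$ is a degeneracy up to a factor $d^{o(1)}$. For permutation groups this factor cannot be removed: an integer is an exact degeneracy if and only if it is at most $3$. Finite orthogonal groups attain every exact degeneracy up to $5$.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we want to predict a label from an image with $d$ pixels, and we know that certain transformations of the image leave the label unchanged. We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=f_*(x_i)+\eps_i$. The noise $\eps_i$ is independent of $x_i$, centered, and has variance $\sigma_\eps^2$. Following Mei, Misiakiewicz and Montanari \cite{MMM21}, we take $x_i$ uniform on $\cA_d$, which is either the sphere $\mathbb{S}^{d-1}(\sqrt d)$ or the hypercube $\{\pm1\}^d$. The target $f_*$ is invariant under a closed group $\cG_d\subseteq O(d)$ that preserves $\cA_d$.

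Let $V_{d,k}$ be the space of polynomials of degree $k$ on $\cA_d$ that are orthogonal to all lower degrees. Write $D_k$ for the dimension of its $\cG_d$-invariant part, and set $D_{\le k}=D_0+\dots+D_k$. The groups $\cG_d$ have \emph{degeneracy $\alpha$} if\footnote{Equivalently, $\dim V_{d,k}/D_k\asymp d^\alpha$. Throughout, $d\to\infty$ with $k$ fixed. Implied constants may depend on $k$ and $\alpha$, and $t_+=\max(t,0)$.}
\begin{equation}\label{eq:degeneracy}
D_k\asymp d^{k-\alpha}\qquad\text{for every integer }k\ge\alpha .
\end{equation}
For $\alpha\le 1$, it is proved in \cite{MMM21} that invariant kernel methods learn degree $k$ at $n\approx d^{k-\alpha}$, whereas standard kernels need $n\approx d^k$. The test error is a staircase in $\log n/\log d$, and the symmetry moves every step to the left by $\alpha$. All the examples given there have $\alpha\le1$.

It is natural to ask what else a symmetry can do to the staircase. Can it move every step by $10$? Can it move different steps by different amounts, or help in degree $5$ much more than in degree $3$? For any group, the position of step $k$ is given by $D_{\le k}$, as the next standard fact shows. Here $\proj_{>k}$ projects orthogonally to the polynomials of degree at most $k$.

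\begin{proposition}\label{prop:sample}
Fix $k\ge0$ and $\eta>0$, and let $\cG_d$ be arbitrary.
\begin{itemize}
\item[(a)] If $n/D_{\le k}\to\infty$, then the least squares fit $\hat f$ over invariant polynomials of degree at most $k$ satisfies, for invariant targets $f_*$,
\[
\|\hat f-f_*\|_{L^2}^2=\|\proj_{>k}f_*\|_{L^2}^2+o_{\mathbb P}(1)\,(\|f_*\|_{L^{2+\eta}}^2+\sigma_\eps^2).
\]
\item[(b)] For every estimator $\hat f$, even without noise, there is a nonzero invariant polynomial $f_*$ of degree at most $k$ with $\E\|\hat f-f_*\|_{L^2}^2\ge(1-n/D_{\le k})\|f_*\|_{L^2}^2$.
\end{itemize}
\end{proposition}

The estimator in (a) is invariant kernel ridge regression with vanishing ridge, for the group average of the kernel $(1+\langle x,y\rangle/d)^k$.

\begin{definition}[Exponents of a symmetry]
A sequence of groups $\cG_d$, indexed by an infinite set of dimensions, has \emph{exponents} $(\beta_k)_{k\ge0}$ if $D_{\le k}=d^{\beta_k+o(1)}$ for every $k$. Its \emph{gain} in degree $k$ is $k-\beta_k$.
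\end{definition}

Every sequence of groups has exponents along a subsequence. We determine which exponents occur.

\begin{description}
\item[Permutation groups.] The exponents of groups of pixel permutations are exactly the convex sequences with $0\le\beta_k\le k$ (Theorem \ref{thm:perm}). In particular, the whole staircase can be moved by any real amount $\alpha\ge0$ (Theorem \ref{thm:shift}).

\item[Orthogonal groups.] For general groups acting on multichannel signals, odd and even degrees behave differently. We give a complete list of linear inequalities for the exponents (Theorem \ref{thm:orth}). Everything that a compact group can achieve is also achieved by a finite group of signed permutations.

\item[Exact degeneracy.] At the precision of Eq.~\eqref{eq:degeneracy} there is a further obstruction. Permutation groups can have degeneracy $1$, $2$, $3$ or $7/2$, but no integer degeneracy beyond $3$. Finite orthogonal groups can have degeneracy $4$ and $5$ (Theorem \ref{thm:exact}).
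\end{description}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Attainable exponents & Exact degeneracy\\
\hline
Permutation groups & convex & all $\alpha\le7/2$; no integer $\alpha\ge4$\\
\hline
Orthogonal groups & superadditive, and convex & all $\alpha\le5$, on the sphere\\
 & on three parity patterns & \\
\hline
\end{tabular}
\caption{Summary. The bounds $0\le\beta_k\le k$ are understood. The classification for orthogonal groups concerns multichannel signals.}
\end{table}

Our analysis works with the moments of the trace under the Haar measure $\pi$,
\[
M_k(\cG)=\int_{\cG}(\Tr g)^k\,\pi(\mathrm dg).
\]
This is the dimension of the space of invariant tensors of order $k$. For a permutation group it is the number of orbits on $k$-tuples. In the settings of our classification theorems, $M_k\asymp D_k$ (Lemma \ref{lem:count}). The main observation is that each point of an attainable sequence lies on a line which stays below the sequence on a suitable set of degrees, and that each such line comes from an explicit group. A direct sum of these groups then reproduces the sequence.

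\subsection{Related literature}

\noindent\textbf{Gains from invariance}

Degeneracy was introduced in \cite{MMM21}, and was used in \cite{GMY21} to study training dynamics. The gain in fixed dimension is quantified in \cite{BVB21,TJ23}. D\'iaz, Drusvyatskiy, Kendrick and Thomas \cite{DDKT25} compute ranks of invariant polynomial kernels through characters. They exhibit families whose ranks do not grow with $d$, which is the case $\beta\equiv0$ here; see also \cite{TW26}. These works start from a group and compute its gain. We are not aware of earlier work on the range of possible gains, or on which degeneracies exist.

\medskip
\noindent\textbf{Counting walks}

Erd\H{o}s and Simonovits \cite{ES82} conjectured an inequality between the numbers of walks of two odd lengths in a graph. Sa\u{g}lam \cite{Sag18} proved it. Blekherman and Raymond \cite{BR23} gave a second proof using the entropy method of Kopparty and Rossman \cite{KR11}, and in \cite{BR22} they described the possible growth exponents of walk counts in arbitrary graphs. Our Lemma \ref{lem:walk} is this known inequality, applied to the McKay graph of a representation. McKay graphs are very special, and the new point is that their exponents obey no constraints beyond those in Theorem \ref{thm:orth}.

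\medskip
\noindent\textbf{Multiply transitive groups}

Integer degeneracy is an approximate form of sharp multiple transitivity, which was studied by Jordan; see \cite[Chapter 7]{DM96}. Permutation groups with boundedly many orbits on short tuples are described in \cite{KLM89,Mac97,CH03}, and our impossibility result rests on that work. The orbit count for wreath products in Example \ref{ex:shuffle} is classical; see for instance \cite{CGM08}.

\section{Examples}\label{sec:examples}

All our constructions are assembled from four families.

\begin{example}[Sharply transitive groups]\label{ex:sharp}
A permutation group on $a$ points is sharply $b$-transitive if it acts simply transitively on the $b$-tuples of distinct points. Examples for $b=0,1,2,3$ are the trivial group, the cyclic shifts, the affine maps of $\F_q$, and $\mathrm{PGL}_2(q)$ acting on the $a=q+1$ points of the projective line. Each of these groups $H$ has order $\asymp a^b$, and its nonidentity elements fix at most two points. Hence
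\begin{equation}\label{eq:sharp}
\max(1,a^k/|H|)\le M_k(H)\le a^k/|H|+2^k,\qquad\text{so}\qquad M_k(H)\asymp a^{(k-b)_+}.
\end{equation}
The list stops here. By Jordan's theorem, for each $b\ge4$ there are only finitely many finite sharply $b$-transitive groups.
\end{example}

\begin{example}[Shuffling the axes of an array]\label{ex:shuffle}
Let the signal be an array with $L$ axes of length $a$, so that $d=a^L$, and let $S_L$ permute the axes. A $k$-tuple of pixels is a $k\times L$ table with entries in $[a]=\{1,\dots,a\}$. Its orbit is determined by the multiset of its columns, so $M_k=\binom{a^k+L-1}{L}$. For $L=\lceil a^\alpha\rceil$ and $a\to\infty$, this is $d^{(k-\alpha)_++o(1)}$. Thus Jordan's obstruction disappears once factors $d^{o(1)}$ are allowed.

More generally, let a permutation group $H$ on $[a]$ act independently on every axis. An orbit of the resulting wreath product is a multiset of $L$ orbits of $H$ on $[a]^k$. Therefore
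\begin{equation}\label{eq:wreath}
M_k(H\wr S_L)=\binom{M_k(H)+L-1}{L}.
\end{equation}
\end{example}

\begin{example}[Even sign flips]\label{ex:sign}
Let $E_j\subseteq O(j)$ be the group of diagonal sign matrices of determinant one. A basis tensor is invariant exactly when all $j$ indices occur in it with multiplicities of the same parity. So $M_k(E_j)>0$ if and only if $k$ belongs to
\[
I_j=\{0,2,4,\dots\}\cup\{j,j+2,j+4,\dots\}.
\]
\end{example}

\begin{example}[Chirps]\label{ex:chirp}
Let $q$ be a power of $5$, and let $\psi$ be a nontrivial additive character of $\F_q$. Consider complex signals $z:\F_q\to\mathbb C$, viewed as vectors in $\R^{2q}$. For $u\in\{2,3\}$, let $C_u$ be the group of maps
\[
z(t)\mapsto\psi(w(t))\,z(at+b),\qquad a\in\F_q^\times,\quad b\in\F_q,\quad w\in\F_q[t],\quad\deg w\le u.
\]
These combine shifts, dilations and polynomial phase modulations. We show in Lemma \ref{lem:chirp} that $M_k(C_u)\asymp q^{k-u-2}$ for $k\ge u+2$.
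\end{example}

\section{Permutation groups}

The results of this section hold both on the sphere and on the hypercube. We begin with the staircases that are rigid translates of the standard one.

\begin{theorem}[Every shift occurs]\label{thm:shift}
For every real $\alpha\ge0$ there are permutation groups $\cG_d$, defined for all large $d$, such that
\[
D_k=d^{(k-\alpha)_++o(1)}\quad\text{for all }k,\qquad\qquad D_k\asymp d^{k-\alpha}\quad\text{for all }k\ge\max(\alpha,2\alpha-3).
\]
\end{theorem}

\begin{theorem}[Exponents of permutation groups]\label{thm:perm}
A sequence $(\beta_k)_{k\ge0}$ is the sequence of exponents of some permutation groups $\cG_d$ if and only if it is convex and $0\le\beta_k\le k$ for all $k$. In that case the groups can be defined for all large $d$.
\end{theorem}

The proofs are in Appendices \ref{app:shift} and \ref{app:main}.

\begin{remark}
Set $p_0=\beta_1$ and $p_j=\beta_{j+1}-2\beta_j+\beta_{j-1}$ for $j\ge1$. Given $\beta_0=0$, the conditions of Theorem \ref{thm:perm} say that $p_j\ge0$ and $\sum_jp_j\le1$. Moreover $\beta_k=\sum_jp_j(k-j)_+$. The attainable gains are therefore exactly the sequences
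\[
k-\beta_k=\E\min(k,A),
\]
where $A$ is a random variable in $\{0,1,2,\dots,\infty\}$. In this sense every permutation group behaves like a mixture of integer degeneracies, and every mixture occurs.
\end{remark}

\section{Orthogonal groups}

We say that $\cG_d$ \emph{acts on $r$ channels} if $d=rm$ and $\cG_d$ consists of the maps
\[
(x^{(1)},\dots,x^{(r)})\mapsto(hx^{(1)},\dots,hx^{(r)}),\qquad h\in H,
\]
for a closed group $H\subseteq O(m)$. This is how a symmetry acts on the color channels of an image, or on the points of a cloud. The group $H$ is arbitrary. A sequence $\cG_d$ is \emph{multichannel} if $r\to\infty$, however slowly.

\begin{theorem}[Exponents of orthogonal groups]\label{thm:orth}
Let $\cA_d$ be the sphere or the hypercube. A sequence $(\beta_k)_{k\ge0}$ is the sequence of exponents of some multichannel groups $\cG_d$ if and only if the following hold.
\begin{itemize}
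\item[(a)] $0\le\beta_k\le k$ for all $k$.
\item[(b)] $\beta_{j+k}\ge\beta_j+\beta_k$ for all $j,k$.
\item[(c)] If $i<j<k$ have parities (even, even, even), (even, odd, even) or (even, odd, odd), then
\begin{equation}\label{eq:threepoint}
\frac{\beta_j-\beta_i}{j-i}\le\frac{\beta_k-\beta_j}{k-j}.
\end{equation}
\end{itemize}
Every such sequence is attained by finite groups of signed permutations.
\end{theorem}

The parity condition in (c) says precisely that $i,k\in I_j$. The proof is in Appendix \ref{app:main}.

\begin{remark}
Inequality \eqref{eq:threepoint} can fail for every other triple. Let $E_\ell$, with $\ell$ odd, act on $d/\ell$ channels. Then $\beta_k=k$ for $k\in I_\ell$, and $\beta_k=k-1$ otherwise. If $j$ is even and one of $i,k$ is odd, take $\ell>k$. If $i$ and $j$ are both odd, take $\ell=j$.
\end{remark}

\begin{remark}
The first two patterns in (c) follow from H\"older's inequality. The third is an independent constraint. The sequence $(0,0,0,1,2,2,4,4,6,6,\dots)$ satisfies all the other conditions, but violates \eqref{eq:threepoint} at $(2,3,5)$. If invariant quadratics cost $d^{o(1)}$ samples and cubics cost $d^{1+o(1)}$, then quintics must cost $d^{3+o(1)}$.

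More generally, (a) and (c) show that if $\beta_{i+1}=\beta_i+1$ for one even $i$, then the gain is the same in all degrees $k\ge i$.
\end{remark}

\begin{remark}
Channels are used only to compare $D_k$ with $M_k$. With $r$ channels, the conditions that involve degrees at most $r$ remain necessary. Some such hypothesis is needed on the hypercube, where $x_i^2=1$. There the product of $d/4$ copies of $E_4$ has $\beta_k=\lfloor k/4\rfloor$, which violates \eqref{eq:threepoint} at $(2,4,6)$. We do not know whether the hypothesis is needed on the sphere.
\end{remark}

\section{Comparison with exact degeneracy}

The test error formulas of \cite{MMM21} concern sample sizes that differ from the thresholds by a factor $d^\delta$, and exponents describe a symmetry at that precision. Definition \eqref{eq:degeneracy} asks for constant factors, and this changes the answer.

\begin{theorem}[Exact degeneracy]\label{thm:exact}\leavevmode
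\begin{itemize}
\item[(a)] Every $\alpha\in[0,7/2]$ is the degeneracy of a sequence of permutation groups.
\item[(b)] No integer $\alpha\ge4$ is the degeneracy of a sequence of permutation groups, even along a subsequence of dimensions.
\item[(c)] On the sphere, every $\alpha\in[0,5]$ is the degeneracy of a sequence of finite orthogonal groups.
\end{itemize}
In (a) and (c) the groups are defined for all large $d$.
\end{theorem}

Part (a) is contained in Theorem \ref{thm:shift}, because $2\alpha-3\le\lceil\alpha\rceil$ for $\alpha\le7/2$. Parts (b) and (c) are proved in Appendices \ref{app:obstruction} and \ref{app:chirp}. Part (b) shows that the $o(1)$ in Theorem \ref{thm:shift} is unavoidable. It is the only result here that depends on the classification of finite simple groups. We do not determine the full set of exact degeneracies: non-integer $\alpha>7/2$ for permutation groups, and $\alpha>5$ for orthogonal groups, are left open.

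\appendix

\section{Details for the main text}

\subsection{Proof of Proposition \ref{prop:sample}}

Write $D=D_{\le k}$. Let $\phi(x)\in\R^D$ list an orthonormal basis of the invariant polynomials of degree at most $k$.

(a) We use two known facts. By hypercontractivity, $\|p\|_{L^s}\le(s-1)^{k/2}\|p\|_{L^2}$ for $s\ge2$ and every polynomial $p$ of degree at most $k$ on $\cA_d$; see the last appendix of \cite{MMM21}. By \cite{Oli16}, if an isotropic vector in $\R^D$ has unit-variance marginals with fourth moments at most $h^2$, then the empirical second moment matrix of $n$ copies has smallest eigenvalue at least $1-Ch\sqrt{(D+\log(2/\delta))/n}$, with probability at least $1-\delta$. Hence $\hat\Sigma=n^{-1}\sum_i\phi(x_i)\phi(x_i)^{\mathsf T}\succeq I/2$ with probability tending to one.

Let $f_0=f_*-\proj_{>k}f_*$, which is invariant, and let $e_i=y_i-f_0(x_i)$. The coefficient vector of $\hat f-f_0$ is $\hat\Sigma^{-1}v$, where $v=n^{-1}\sum_ie_i\phi(x_i)$ has mean zero. H\"older's inequality and hypercontractivity give
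\[
\E\|v\|^2=\frac1n\sum_{l\le D}\E[e_1^2\phi_l(x_1)^2]\le C_{k,\eta}\frac Dn\,(\|f_*\|_{L^{2+\eta}}^2+\sigma_\eps^2).
\]
The claim follows because $\hat f-f_0$ is orthogonal to $\proj_{>k}f_*$.

(b) Take $f_*=\langle\theta,\phi\rangle$ with $\theta$ standard Gaussian in $\R^D$. Given the inputs, the labels depend only on the projection of $\theta$ onto a subspace of dimension at most $n$. So $\E\|\hat f-f_*\|_{L^2}^2\ge D-n=(1-n/D)\,\E\|f_*\|_{L^2}^2$, and the inequality must hold for some $\theta\neq0$. \qed

\subsection{Counting invariant polynomials}

\begin{lemma}\label{lem:count}
Let $1\le k\le d$. Then $D_k\le M_k(\cG_d)$. If $\cG_d$ is a permutation group, or acts on $r\ge k$ channels, then also $D_k\ge k^{-k}M_k(\cG_d)$.
\end{lemma}

\begin{proof}
The space $V_{d,k}$ consists of the homogeneous polynomials of degree $k$ that are harmonic (on the sphere) or multilinear (on the hypercube). In both cases it is a subrepresentation of $(\R^d)^{\otimes k}$, which gives the upper bound. In both cases the squarefree monomials of degree $k$ are linearly independent elements of $V_{d,k}$.

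For a permutation group, summing these monomials over orbits shows that $D_k$ is at least the number of orbits on $k$-sets. Fix one $k$-set in each orbit. Every $k$-tuple can be moved into one of the fixed sets, and each of them supports $k^k$ tuples. Hence $M_k\le k^kD_k$.

For $r$ channels, take an $H$-invariant $k$-linear form $T$ on $\R^m$ and channels $c_1<\dots<c_k$. Then $T(x^{(c_1)},\dots,x^{(c_k)})$ is an invariant element of $V_{d,k}$. Different sets of channels involve different monomials. So $D_k\ge\binom rkM_k(H)\ge k^{-k}r^kM_k(H)=k^{-k}M_k(\cG_d)$.
\end{proof}

The product of two matrix groups $P$ and $Q$ acts on the tensor product and on the direct sum of their spaces. Traces multiply in the first case and add in the second, so
\begin{equation}\label{eq:rules}
M_k(P\otimes Q)=M_k(P)M_k(Q),\qquad M_k(P\oplus Q)=\sum_{j=0}^k\binom kjM_j(P)M_{k-j}(Q).
\end{equation}
Both operations preserve permutation groups and signed permutation groups. For a permutation group, $M_k$ is nondecreasing in $k$. For a full symmetric group, $1\le M_k\le k^k$.

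Given $P\subseteq O(m)$ with $m\le d$, its \emph{extension to dimension $d$} is defined as follows. Let $P$ act simultaneously on $r=\lfloor d/m\rfloor$ copies of $\R^m$, and let the symmetric group act independently on any remaining coordinates. By \eqref{eq:rules}, the resulting group satisfies
\begin{equation}\label{eq:extension}
r^kM_k(P)\le M_k(\cG_d)\le C_k\,r^k\max_{j\le k}M_j(P).
\end{equation}
For permutation groups this gives $M_k(\cG_d)\asymp(d/m)^kM_k(P)$.

\section{Proof of the classification theorems}\label{app:main}

We prove Theorems \ref{thm:perm} and \ref{thm:orth} together. The proof uses Theorem \ref{thm:shift}, which is established independently in Appendix \ref{app:shift}.

\subsection{An inequality for invariant tensors}

The next lemma also follows from H\"older's inequality and \cite{Sag18}. For completeness we give an entropy proof along the lines of \cite{KR11,BR23}.

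\begin{lemma}\label{lem:walk}
Let $\cG$ be a compact group of real orthogonal matrices, and write $M_k=M_k(\cG)$. If $i<j<k$ and $i,k\in I_j$, then $M_j^{k-i}\le M_i^{k-j}M_k^{j-i}$.
\end{lemma}

\begin{proof}
We may assume $M_j>0$. It suffices to find $w_*\in\R$ such that
\begin{equation}\label{eq:line}
\log M_l\ge\log M_j+(l-j)w_*\qquad\text{for all }l\in I_j.
\end{equation}
Indeed, adding the cases $l=i$ and $l=k$ with weights $k-j$ and $j-i$ eliminates $w_*$.

\medskip\noindent\textbf{Step 1. Invariants count walks.}
For irreducible complex characters $\rho,\tau$ of $\cG$, put
\[
A_{\rho\tau}=\int\rho(g)\,\overline{\tau(g)}\,\Tr g\;\pi(\mathrm dg).
\]
This is the adjacency matrix of the McKay graph. Its entries are multiplicities, so they are nonnegative integers and each row has finite support. It is symmetric because $\Tr g$ is real. If $o$ denotes the trivial character, then $M_l=(A^l)_{oo}$.

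Let $Y=(Y_0,\dots,Y_l)$ be a Markov chain, not necessarily homogeneous, that moves along edges of this graph and has $Y_0=Y_l=o$. Write $\Ent$ for Shannon entropy, and define
\[
w(U,V)=\Ent(U,V)-\tfrac12\Ent(U)-\tfrac12\Ent(V)+\E\log A_{UV}.
\]
This is symmetric in $U,V$. By Jensen's inequality, the chain rule and $\Ent(Y_0)=\Ent(Y_l)=0$,
\begin{equation}\label{eq:gibbs}
\log M_l\ge\Ent(Y)+\sum_{t=1}^l\E\log A_{Y_{t-1}Y_t}=\sum_{t=1}^lw(Y_{t-1},Y_t).
\end{equation}
Equality holds when the law of $Y$ is proportional to $\prod_tA_{Y_{t-1}Y_t}$, and this law is Markov. Let $(X_0,\dots,X_j)$ have this law for $l=j$, and put $w_e=w(X_{e-1},X_e)$. Then $\log M_j=w_1+\dots+w_j$.

\medskip\noindent\textbf{Step 2. Building other walks.}
Consider the path on $\{0,\dots,j\}$, and give weight $w_e$ to edge $e$, which joins $e-1$ and $e$. Let $p_0,\dots,p_l$ be a walk on this path with $p_0,p_l\in\{0,j\}$. There is a Markov chain $Y$ in which each pair $(Y_{t-1},Y_t)$ has the law of $(X_{p_{t-1}},X_{p_t})$, since consecutive pairs have matching marginals. This chain starts and ends at $o$. By \eqref{eq:gibbs}, $\log M_l$ is at least the total weight of the walk $p$.

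\medskip\noindent\textbf{Step 3. Using the heaviest edge.}
Let $e_*$ be an edge of maximal weight $w_*$. Put $\delta_e=w_*-w_e\ge0$ and $\Delta=\sum_e\delta_e=jw_*-\log M_j$. To prove \eqref{eq:line} we need a walk of length $l$ along which the $\delta_e$ sum to at most $\Delta$.

If $l\ge j$ and $l-j$ is even, walk from $0$ to $j$ and cross $e_*$ an additional $l-j$ times.

If $l$ is even, note that one of $\sum_{e<e_*}\delta_e$ and $\sum_{e>e_*}\delta_e$ is at most $\Delta/2$. After reversing the path if necessary, assume it is the first. Take $h=\min(l/2,e_*-1)$ steps forward from $0$, cross $e_*$ a total of $l-2h$ times, and take $h$ steps back. Each edge $e<e_*$ is used at most twice, and no edge $e>e_*$ is used.
\end{proof}

\subsection{The conditions are necessary}

Let $\cG_d$ be permutation groups or multichannel groups with exponents $(\beta_k)$. Adjoin one fixed coordinate, and let
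\[
\mu_k=\int(1+\Tr g)^k\,\pi(\mathrm dg)=\sum_{j\le k}\binom kjM_j(\cG_d)
\]
count the invariant tensors on $\R^{d+1}$. By Lemma \ref{lem:count}, $\mu_k\asymp D_{\le k}$, so $\mu_k=d^{\beta_k+o(1)}$.

The bounds $1\le\mu_k\le(d+1)^k$ give (a). Tensor products of invariant tensors are invariant, so $\mu_{j+k}\ge\mu_j\mu_k$, which gives (b). Lemma \ref{lem:walk}, applied on $\R^{d+1}$, gives (c). For permutation groups $1+\Tr g\ge0$, so Cauchy--Schwarz gives $\mu_k^2\le\mu_{k-1}\mu_{k+1}$, and $(\beta_k)$ is convex.

\subsection{The conditions are sufficient}

Let $(\beta_k)$ satisfy (a)--(c). By (a) and (b), it is nondecreasing and $\beta_0=0$.

\medskip\noindent\textbf{Step 1. Supporting lines.}
For $j\ge1$ put
\[
s_j=\max_{i\in I_j,\ i<j}\frac{\beta_j-\beta_i}{j-i},\qquad\nu_j=js_j-\beta_j.
\]
Taking $i=0$ shows that $s_j\ge0$ and $\nu_j\ge0$. By (c), $s_j\le(\beta_k-\beta_j)/(k-j)$ for all $k\in I_j$ with $k>j$. Letting $k\to\infty$ and using (a) gives $s_j\le1$. Together with the definition of $s_j$ and $\beta_k\ge0$, this yields
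\begin{equation}\label{eq:support}
\beta_k\ge(s_jk-\nu_j)_+\quad\text{for all }k\in I_j,\qquad\text{with equality at }k=j.
\end{equation}

\medskip\noindent\textbf{Step 2. One group for each line.}
Fix $K$, let $j\le K$, and let $m\to\infty$. If $s_j>0$, let $P_j$ be the group of Theorem \ref{thm:shift} with $\alpha=\nu_j/s_j$, in dimension $\lfloor m^{s_j}/\log m\rfloor$. If $s_j=0$, then $\nu_j=0$, and we let $P_j$ be the trivial group on one point. By Lemma \ref{lem:count}, Example \ref{ex:sign} and \eqref{eq:rules}, the group $B_j=P_j\otimes E_j$ satisfies
\[
M_k(B_j)=\begin{cases}m^{(s_jk-\nu_j)_++o(1)}&\text{if }k\in I_j,\\0&\text{otherwise.}\end{cases}
\]

\medskip\noindent\textbf{Step 3. The direct sum.}
Since $s_j\le1$, the dimensions of $B_1,\dots,B_K$ add up to $o(m)$. Let $B_0$ be the symmetric group on the remaining coordinates of $\R^m$. Then $H=B_0\oplus B_1\oplus\dots\oplus B_K$ is a group of signed permutations, and
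\[
M_k(H)=\sum_{k_0+\dots+k_K=k}\frac{k!}{k_0!\cdots k_K!}\prod_{j=0}^KM_{k_j}(B_j).
\]
In a nonzero term, $k_j\in I_j$ for every $j\ge1$. By \eqref{eq:support} and (b), the exponent of $m$ in such a term is at most
\[
\beta_{k_1}+\dots+\beta_{k_K}\le\beta_{k-k_0}\le\beta_k.
\]
For $1\le k\le K$, the term that assigns all $k$ indices to $B_k$ has exponent $\beta_k$. Hence $M_k(H)=m^{\beta_k+o(1)}$ for all $k\le K$.

\medskip\noindent\textbf{Step 4. Conclusion.}
Choose $K=K(m)\le\log m$ tending to infinity so slowly that $|\log M_k(H)/\log m-\beta_k|\le1/K$ for all $k\le K$. Let $\cG_d$ be $H$ acting on $K$ channels, with $d=Km$. Then $M_k(\cG_d)=K^kM_k(H)=d^{\beta_k+o(1)}$ for each fixed $k$. Lemma \ref{lem:count} and the monotonicity of $(\beta_k)$ give $D_{\le k}=d^{\beta_k+o(1)}$. This proves Theorem \ref{thm:orth}.

For Theorem \ref{thm:perm}, note that a convex sequence with $\beta_0=0$ satisfies (b), and satisfies \eqref{eq:threepoint} for all triples. Repeat the four steps with every $I_j$ replaced by $\{0,1,2,\dots\}$, with $B_j=P_j$, and with a single channel, so that $d=m$. The resulting groups are permutation groups, to which Lemma \ref{lem:count} applies. \qed

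\section{Constructing and excluding degeneracies}

\subsection{Proof of Theorem \ref{thm:shift}}\label{app:shift}

We construct a permutation group $P$ on $m\le d$ points and take its extension to dimension $d$. By Lemma \ref{lem:count} and \eqref{eq:extension},
\begin{equation}\label{eq:DP}
D_k\asymp(d/m)^kM_k(P).
\end{equation}
The case $k=0$ is trivial, so let $k\ge1$.

\medskip\noindent\textbf{Step 1. The case $\alpha\le3$.}
Write $\alpha=b+\theta$ with $b\in\{0,1,2\}$ and $\theta\in[0,1]$. By Example \ref{ex:sharp} and Bertrand's postulate, there are a sharply $b$-transitive group on $a_1\asymp d^{1-\theta}$ points and a sharply $(b+1)$-transitive group on $a_2\asymp d^\theta$ points, with $a_1a_2\le d$. If an exponent is zero, we use the trivial group on one point instead. Let $P$ be their tensor product. Then $m\asymp d$, and for integer $k$
\[
M_k(P)\asymp d^{(1-\theta)(k-b)_++\theta(k-b-1)_+}=d^{(k-\alpha)_+}.
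\]

\medskip\noindent\textbf{Step 2. Parameters for $\alpha>3$.}
Put $\nu=\alpha-3$ and $\Lambda=\log d/\log\log d$. Let $q$ be the largest prime for which $a=q+1$ satisfies $a^\nu\le\nu\Lambda/10$. Then $a^\nu\asymp\Lambda$. Let $H=\mathrm{PGL}_2(q)$ act on $a$ points, so that $|H|=a(a-1)(a-2)$. Let $L$ be the largest integer with $|H|^LL!\le d^\alpha$.

For fixed $t>0$ and $l\sim t\Lambda$, Stirling's formula gives $\log(|H|^l\,l!)\sim t(3/\nu+1)\log d=(t\alpha/\nu)\log d$. Hence $L\sim\nu\Lambda$. In particular
\[
L\asymp a^\nu,\qquad L\ge9a^\nu,\qquad a^L=d^{1+o(1)},\qquad e^{L}=d^{o(1)}.
\]
Moreover $d^\alpha\ge(|H|L/e)^L\ge(2a^\alpha)^L$, so $a^L\le2^{-L/\alpha}d$.

Set $c=\lfloor d^\alpha/(|H|^LL!)\rfloor$. By maximality of $L$, we have $1\le c\le|H|(L+1)$, which is at most a power of $\log d$. Let $P$ be the tensor product of $H\wr S_L$ with the cyclic shifts of $c$ points. It acts on $m=a^Lc$ points, and for large $d$
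\[
m\le d,\qquad m=d^{1-o(1)},\qquad d^\alpha/2\le|P|\le d^\alpha.
\]

\medskip\noindent\textbf{Step 3. Counting orbits.}
By \eqref{eq:wreath} and \eqref{eq:rules}, $M_k(P)=c^{k-1}\binom{Q+L-1}{L}$ with $Q=M_k(H)\le a^k/|H|+2^k$.

If $k\le\alpha$, then $Q=O(L)$. So $1\le M_k(P)\le c^{k-1}2^{Q+L}=d^{o(1)}$.

If $k\ge\alpha$, the identity element gives a lower bound, and $\binom{Q+L-1}{L}\le(Q+L)^L/L!$ gives an upper bound:
\[
\frac{m^k}{|P|}\le M_k(P)\le\frac{m^k}{|P|}\Big(1+\frac{(L+2^k)|H|}{a^k}\Big)^L\le\frac{m^k}{|P|}\exp\big(C_kL^2a^{3-k}\big).
\]
Here $L^2a^{3-k}\asymp La^{\alpha-k}\asymp a^{2\alpha-3-k}$. The exponential is therefore $d^{o(1)}$ for $k\ge\alpha$, and it is bounded for $k\ge2\alpha-3$. Both claims now follow from \eqref{eq:DP}. \qed

\subsection{Proof of Theorem \ref{thm:exact}(b)}\label{app:obstruction}

Kantor, Liebeck and Macpherson \cite{KLM89} listed the large finite primitive groups with boundedly many orbits on $5$-tuples. Macpherson \cite{Mac97} showed that a bound on $4$-tuples suffices; see also \cite{CH03}. The listed groups are built from boundedly many alternating groups and classical groups over fields of bounded size, acting on their natural geometries. We use the following consequence of the list.

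\begin{proposition}[\cite{KLM89,Mac97}]\label{prop:klm}
For all $C$ and $k$ there is $C'$ such that every finite primitive permutation group with $M_4\le C$ has $M_k\le C'$.
\end{proposition}

Imprimitive structures are treated in \cite{CH03}. The extension that we need has a short direct proof.

\begin{lemma}\label{lem:few}
Proposition \ref{prop:klm} holds for all finite permutation groups.
\end{lemma}

\begin{proof}
We argue by induction on the integer $C$, for all $k$ at once. The case $C=0$ is vacuous. Let $G$ act on $X$ with $M_4(G,X)\le C$, and write $\fix_X(g)$ for the number of fixed points of $g$. The primitive case is Proposition \ref{prop:klm}.

Suppose that $X$ is a disjoint union of two nonempty invariant sets $X_1,X_2$. Each has fewer orbits on $4$-tuples than $X$. Since $\fix_X=\fix_{X_1}+\fix_{X_2}$, we get $M_k(G,X)\le2^k(M_k(G,X_1)+M_k(G,X_2))$, which is bounded by induction.

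Otherwise $G$ is transitive and preserves a nontrivial partition $Y$ of $X$ into blocks. Let $B$ be a block, with setwise stabilizer $G_B$. The map from orbits on $X^4$ to orbits on $Y^4$ is onto but not injective, so $M_4(G,Y)<M_4(G,X)$. Also $M_4(G_B,B)$ counts only the orbits of $4$-tuples that lie in a single block, so $M_4(G_B,B)<M_4(G,X)$. By convexity,
\[
\fix_X(g)^k\le\fix_Y(g)^{k-1}\sum_{B'\in Y:\ gB'=B'}\fix_{B'}(g)^k.
\]
Average over $G$, using that the blocks are conjugate and that $|G|=|Y||G_B|$. Cauchy--Schwarz then gives
\[
M_k(G,X)\le\E_{g\in G_B}\big[\fix_Y(g)^{k-1}\fix_B(g)^k\big]\le M_{2k-2}(G_B,Y)^{1/2}\,M_{2k}(G_B,B)^{1/2}.
\]
Finally $M_{2k-2}(G_B,Y)=M_{2k-1}(G,Y)$, because $G$ is transitive on $Y$. Both factors are bounded by induction.
\end{proof}

Suppose that permutation groups $\cG_d$ have integer degeneracy $\alpha\ge4$. By Lemma \ref{lem:count}, $M_4\le M_\alpha\le\alpha^\alpha D_\alpha=O(1)$. Lemma \ref{lem:few} gives $D_{\alpha+1}\le M_{\alpha+1}=O(1)$. This contradicts $D_{\alpha+1}\asymp d$. \qed

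\subsection{Proof of Theorem \ref{thm:exact}(c)}\label{app:chirp}

We use Weil's bound \cite[Theorem 5.38]{LN97}: if $w\in\F_q[t]$ has degree $l\ge1$ coprime to $q$, then $|\sum_t\psi(w(t))|\le(l-1)\sqrt q$. The way it is applied below is familiar from the theory of BCH codes.

\begin{lemma}\label{lem:chirp}
Let $u\in\{2,3\}$. As $q\to\infty$, the group of Example \ref{ex:chirp} satisfies $M_k(C_u)\asymp q^{k-u-2}$ for $k\ge u+2$, and $M_k(C_u)=O(1)$ for $k\le u+2$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Reduction to equations.}
Use the complex coordinates $z(t)$ and $\overline{z(t)}$, labeled by the signs $+$ and $-$. The modulations multiply them by $\psi(\pm w(t))$, and the affine maps permute them. A tensor product of $k$ coordinates, with signs $\epsilon\in\{\pm1\}^k$ and positions $(t_1,\dots,t_k)$, is fixed by all modulations exactly when the positions lie in
\[
Z_\epsilon=\Big\{(t_1,\dots,t_k)\in\F_q^k:\ \sum_i\epsilon_it_i^l=0\ \text{ for }l=0,\dots,u\Big\}.
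\]
So $M_k(C_u)$ is the total number of orbits of the affine group on the sets $Z_\epsilon$.

The equation for $l=0$ says that $5$ divides $\sum_i\epsilon_i$. Call such signs admissible. They exist for every $k\ge4$. For admissible $\epsilon$, the $q$ constant tuples form one orbit in $Z_\epsilon$, and every other orbit has size $q(q-1)$. Hence
\begin{equation}\label{eq:chirpcount}
M_k(C_u)=\sum_{\epsilon\text{ admissible}}\Big(1+\frac{|Z_\epsilon|-q}{q(q-1)}\Big).
\end{equation}

\textbf{Step 2. The case $k\ge2u$.}
For admissible $\epsilon$, orthogonality of characters and Weil's bound give
\[
|Z_\epsilon|=q^{-u}\sum_{\deg w\le u,\ w(0)=0}\ \prod_{i=1}^k\sum_{t\in\F_q}\psi(\epsilon_iw(t))=q^{k-u}+O(q^{k/2}).
\]
For $k>2u$ this is asymptotic to $q^{k-u}$. For $k=2u$ it is $O(q^u)$. In that case, if $\epsilon$ has $u$ signs of each kind, pairing opposite signs at equal positions shows that $|Z_\epsilon|\ge q^u$. In both cases \eqref{eq:chirpcount} gives $M_k(C_u)\asymp q^{k-u-2}$.

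\textbf{Step 3. Low degrees.}
Let $u=3$ and $k=5$. Admissible signs are then all equal, so the first three power sums of the $t_i$ vanish. Since $2$ and $3$ are invertible in $\F_q$, Newton's identities show that $\prod_i(X-t_i)$ has the form $X^5+c_1X+c_0$. Thus $|Z_\epsilon|\le5!\,q^2$, and $M_5(C_3)\asymp1$.

Finally, $C_2\subseteq C_3$ implies $M_4(C_3)\le M_4(C_2)=O(1)$. For $k\le4$, H\"older's inequality gives $M_k\le M_4^{k/4}$.
\end{proof}

By part (a), it remains to treat $\alpha\in(3,5]$. Put $u=\lceil\alpha\rceil-2$. Let $q$ be the largest power of $5$ not exceeding $d^{\alpha/(u+2)}/10$, and let $\cG_d$ be the extension of $C_u$ to dimension $d$. It acts on $r\asymp d/q$ copies of $\R^{2q}$, and $r\ge5$. For $k\ge u+2=\lceil\alpha\rceil$, Lemmas \ref{lem:count} and \ref{lem:chirp} and \eqref{eq:extension} give
\[
D_k\le M_k(\cG_d)\asymp r^kM_k(C_u)\asymp d^k/q^{u+2}\asymp d^{k-\alpha}.
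\]

For the lower bound we count invariant harmonic polynomials in the $r$ copies alone. If $k\le5$, the channel argument of Lemma \ref{lem:count} gives $D_k\ge k^{-k}r^kM_k(C_u)$.

If $k\ge6$, let $T_k$ be the dimension of the invariant homogeneous polynomials of degree $k$ on $(\R^{2q})^r$. The decomposition into harmonic polynomials and multiples of $\|x\|^2$ gives $D_k\ge T_k-T_{k-2}$. The number $T_k$ counts the affine orbits of monomials, in the complex coordinates, that are fixed by the modulations. Each such orbit comes from at most $k!$ orbits of basis tensors. Hence
\[
D_k\ge\frac{r^kM_k(C_u)}{k!}-r^{k-2}M_{k-2}(C_u).
\]
Since $k>u+2$, Lemma \ref{lem:chirp} shows that $M_{k-2}(C_u)=O(M_k(C_u)/q)$. So the second term is negligible, and $D_k\asymp d^{k-\alpha}$ for every $k\ge\alpha$. \qed

\end{document}
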